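# Multi-Objective Reinforcement Learning Using Debiased Routed Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

In online multi-objective reinforcement learning, each episode brings a new weighting of the objectives, and the learner competes with the best policy for that weighting. Zhang, Xiong and Zhang bound the regret by $\tilde O\big(H\sqrt{C_{\rm cov}(1+\Gamma)T\log|\mathcal F|}\big)$, where $C_{\rm cov}$ is the coverability, $\Gamma$ is the conflict among $K$ latent basis policies, and $\mathcal F$ is the value function class. They assume that the deployed policies stay in the convex hull of the basis and keep visiting every basis policy. In this paper, we drop the second requirement and reduce the leading term to
$$\tilde O\Big(\sqrt{T\min\{K,\ HC_{\rm cov},\ H(1+\sqrt{K\Gamma})\}}\Big).$$
The size of $\mathcal F$ enters only an additive term that is polylogarithmic in $T$. The algorithm is model-free and uses no class of density ratios. We prove a lower bound that matches the leading term up to logarithms and, in the third regime only, a factor $H^{1/4}$. Finally, when the basis policies are optimal about equally often, the leading term falls to $\tilde O(\sqrt{H(1+\Gamma)T})$.

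## 1 Introduction

If $K$ latent policies suffice to serve every preference over $m$ objectives, how much regret must an online learner pay? A trajectory collected for one preference can be rescored under any other. The answer should therefore depend on how much the $K$ policies overlap.

Zhang, Xiong and Zhang [1] measure this overlap by an *objective conflict coefficient* $\Gamma$. Their main theorem bounds the regret by $O(H\sqrt{C_{\rm cov}(1+\Gamma)T\log(K|\mathcal F|T/\delta)})$ after a burn-in period. Their lower bound scales as $\sqrt{(1+\Gamma)T}$, and they leave a gap of $\sqrt{C_{\rm cov}\log|\mathcal F|}$. The upper bound also assumes that the learner happens to explore every basis policy.

Removing the factor $1+\Gamma$ alone would add little, since Xie et al. [2] already obtain $\tilde O(H\sqrt{C_{\rm cov}T\log|\mathcal F|})$ for one objective. The harder factor is $\log|\mathcal F|$. Both analyses pay it because they judge a policy by the prediction of a fitted value function, whose error grows with the size of the class.

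To avoid this cost, we correct each prediction with a weighted sum of held-out Bellman errors. The ideal weights are occupancy ratios, which the learner cannot estimate. However, the weights only need to balance the few differences of value functions that the data have not ruled out. Such weights can be computed from the data, and the size of $\mathcal F$ then affects only the second-order error.

This paper makes three contributions.

- First, we prove a regret bound whose leading term is free of $|\mathcal F|$ and no longer multiplies $\Gamma$ by $C_{\rm cov}$ (Theorem 1). It needs no exploration assumption and no knowledge of $K$, $\Gamma$ or $C_{\rm cov}$.
- Second, we remove $C_{\rm cov}$ and $K$ from the leading term when preferences are balanced (Theorem 2).
- Third, we prove a lower bound in all of $K$, $\Gamma$, $C_{\rm cov}$ and $H$ (Theorem 3). It shows that a rate of $\sqrt{(1+\Gamma)T}$ is impossible without such balance.

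The table lists leading terms for returns in $[0,1]$, omitting logarithms of $H$, $K$, $T$ and $1/\delta$.

| Result | Leading term | Exploration condition |
|---|---|---|
| [2], one objective | $H\sqrt{C_{\rm cov}T\log\lvert\mathcal F\rvert}$ | none |
| [1] | $H\sqrt{C_{\rm cov}(1+\Gamma)T\log\lvert\mathcal F\rvert}$ | the learner's run is well mixed |
| Theorem 1 | $\sqrt{T\min\{K,\,HC_{\rm cov},\,H(1+\sqrt{K\Gamma})\}}$ | none |
| Theorem 2 | $\sqrt{H(1+\Gamma)T/\kappa}$ | $\kappa$-balanced preferences |
| Theorem 3 (lower bound) | $\sqrt{T\min\{K,\,HC_{\rm cov},\,\sqrt{HK\Gamma}\}}$ | none |

Section 2 sets up the problem, and Section 3 gives the results and the algorithm. Section 4 reviews related work and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

We study a multi-objective Markov decision process (MOMDP) with countably many states, finitely many actions, horizon $H$ and a fixed initial state $s_1$. At layer $h$, the pair $x_h=(s_h,a_h)$ generates an observed reward vector $\mathbf r_h\in\mathbb R^m$ and the next state. For every preference $w\in\Omega$, the rewards $\langle w,\mathbf r_h\rangle$ are nonnegative and sum to at most one. We write $\mathcal J(\pi;w)$ for the expected scalarized return and $d_h^\pi$ for the law of $x_h$ under $\pi$. For a measure $d$, we write $d(g)=\sum_xd(x)g(x)$.

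In episode $t$, the learner sees $w_t$ and deploys a policy $\pi^{(t)}$. The sequence $w_1,\dots,w_T$ is arbitrary but chosen independently of the interaction. It may be i.i.d. or cyclic, as in [1]. The regret is
$$\mathsf{Reg}(T)=\sum_{t=1}^T\Big(\max_\pi\mathcal J(\pi;w_t)-\mathcal J(\pi^{(t)};w_t)\Big).$$

The learner has a finite class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$, with $f_h(x;w)\in[0,1]$ and $f_{H+1}=0$. Let $\mathcal F_h$ be the set of their $h$-th components. We omit $w$ when it is clear. Put $V_h^f(s)=\max_af_h(s,a)$, and let $\pi_f$ be the greedy policy under a fixed tie-breaking rule. The Bellman operator is
$$(\mathcal T_hf_{h+1})(x)=\mathbb E\big[\langle w,\mathbf r_h\rangle+V^f_{h+1}(s_{h+1})\mid x_h=x\big].$$

For a class $\Pi$ containing the deployed policies, the coverability coefficient [2] is
$$C_{\rm cov}=\max_h\ \inf_{\mu}\ \sup_{\pi\in\Pi,\,x}\frac{d_h^\pi(x)}{\mu(x)},$$
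where $\mu$ ranges over probability distributions. For basis policies $\pi_1^\star,\dots,\pi_K^\star$ with occupancies $d_h^k$, the conflict coefficient [1] is
$$\Gamma=\max_{h,k}\chi^2(d_h^k\,\|\,\bar d_h),\qquad \bar d_h=\frac1K\sum_kd_h^k .$$

Throughout, $T\ge2$, $\delta\in(0,1)$, and
$$\iota=\log\frac{4T^3}{\delta},\qquad L=\lceil\log_2T\rceil+2,\qquad \beta_h=\log\frac{24HT^3|\mathcal F_h|^2|\mathcal F_{h+1}|}{\delta},\qquad D=\sum_h\beta_h .$$
For a product class, $D=O(\log|\mathcal F|+H\log(HT/\delta))$.

## 3 Our Approach

We begin with two examples, then state the regret bounds, and then describe the algorithm.

### 3.1 Examples and motivation

**Example 1 (Many value functions, few policies).** Let the state be an exogenous Markov chain on a huge space, with two actions. Suppose that for each $w$ and $h$ the better action does not depend on the state, and that $\mathcal F$ respects this. The class may be enormous, but its greedy policies are among the $K=2^H$ action sequences. Here $\Gamma=1$ and $C_{\rm cov}=2$. Treating these policies as bandit arms costs $\sqrt{2^HT}$, and confidence sets cost $H\sqrt{T\log|\mathcal F|}$. Theorem 1 has leading term $H\sqrt{T\log(T/\delta)}$.

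**Example 2 (A rare decision).** Let $n$ policies agree everywhere except at one state, reached with probability $p$, where each pulls its own arm. Add $n$ copies of a policy that reaches this state surely and pulls a random arm. Then $\Gamma=O(1+p^2n)$. The learner still faces an $n$-armed bandit in at least $pT$ episodes on average, so its regret is at least of order $\sqrt{pnT}$. With $p=n^{-1/2}$, the conflict is bounded while the regret is of order $K^{1/4}\sqrt T$.

### 3.2 Theoretical characterization through conflict coefficients

We use two assumptions, both taken from [1].

**Assumption 1 (Realizability and completeness).** For every $w$, some $f\in\mathcal F$ has $f(\cdot\,;w)=Q_w^\star$. For every $w$, $h$ and $f\in\mathcal F$, the function $\mathcal T_hf_{h+1}$ equals $g(\cdot\,;w)$ for some $g\in\mathcal F_h$.

The union of the per-basis classes in [1] satisfies this assumption.

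**Assumption 2 (Basis).** There are latent policies $\pi^\star_1,\dots,\pi^\star_K$ such that every deployed policy satisfies $d_h^{\pi^{(t)}}=\sum_k\nu^{(t)}(k)\,d_h^k$ for all $h$, for some probability vector $\nu^{(t)}$.

This is the first clause of the second assumption of [1], imposed on our learner as they impose it on theirs. It holds for every run if all greedy policies of $\mathcal F$ lie in the hull. We do not use their second clause, which requires the running average of each $\nu^{(t)}(k)$ to be at least $c_0/(C_{\rm cov}K)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $C_\star=\min\{C_{\rm cov},\,1+\sqrt{K\Gamma}\}$. Algorithm 1 with its default inputs deploys at most $K$ distinct occupancies. With probability at least $1-\delta$,*
$$\mathsf{Reg}(T)=O\Big(\sqrt{\min\{K,\ HC_\star\log(2K)\}\;T\log(T/\delta)}\;+\;KD\log^2T\Big).$$

Up to logarithms of $K$ and $T$, the leading term is smaller than that of [1] by a factor of at least $\sqrt{H(1+\Gamma)\log|\mathcal F|}$. The additive term takes the place of their burn-in cost, which is $O(C_{\rm cov}K\log(K|\mathcal F|T/\delta))$.

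This comparison is made for returns in $[0,1]$. In [1], values lie in $[0,H]$, but the proof bounds squared residuals by the radius for unit range, so we read that bound at unit range. Taken literally at range $H$, it is still no smaller than our leading term times $H$, up to logarithms, once each layer of the product class has two functions. The reason is that $\log|\mathcal F|\ge H\log2$ in that case.

**Balanced preferences.** The mixing clause of [1] is motivated there by preferences that make every basis policy useful. We can work with such a condition directly. Let
$$\operatorname{dist}(\pi,\pi')=\max_h\mathrm{TV}(d_h^\pi,d_h^{\pi'}).$$
Call the preferences *$\kappa$-balanced* if they are i.i.d. and, for every $k$, the greedy policy of $Q^\star_{w_t}$ has the occupancies of $\pi_k^\star$ with probability at least $\kappa/K$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, the preferences are $\kappa$-balanced, and the basis policies are at pairwise distance at least $\eta\in(0,1]$. Given $(1+\Gamma)/K$ and $\eta$, the inputs of Algorithm 1 can be set so that, with probability at least $1-2\delta$,*
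$$\mathsf{Reg}(T)=O\Big(\iota\sqrt{\frac{H(1+\Gamma)T}{\kappa}}+\frac{\iota KD}{\kappa}\Big(\log^2T+\frac1\eta\Big)\Big).$$

For constant $\kappa$, the leading term depends on $\Gamma$ and $T$ as the lower bound of [1] does, up to logarithms. Both $C_{\rm cov}$ and $|\mathcal F|$ have left it.

**Regret lower bound.** Without balance, each of the three terms in Theorem 1 is needed.

**Theorem 3.** *Let $K\ge4$, $H\ge3$, $C_0\ge5$, $\Gamma_0\ge6$ and $T\ge3K^2$. There are a class $\mathcal F$ with $|\mathcal F|\le K$, a preference sequence, and a family of MOMDPs satisfying Assumption 1, with the following properties. Each instance has a basis of $K$ policies that contains every greedy policy, has $\Gamma\le\Gamma_0$, and has coverability at most $C_0$. For every learner, some instance has*
$$\mathbb E[\mathsf{Reg}(T)]=\Omega\Big(\sqrt{T\min\{K,\ HC_0,\ \sqrt{HK\Gamma_0}\}}\Big).$$

Thus the leading term of Theorem 1 is optimal in $K$, $\Gamma$, $C_{\rm cov}$ and $T$, up to logarithms. It is also optimal in $H$ in the first two regimes, and within $H^{1/4}$ in the third.

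**Dropping the basis.** Theorem 1 follows from a bound that needs no basis. Let $N_\alpha$ be the largest number of deployed policies at pairwise distance greater than $\alpha$, and let
$$\Lambda=\sum_h\sum_x\max_td_h^{\pi^{(t)}}(x)\ \le\ HC_{\rm cov}.$$

**Proposition 4.** *Under Assumption 1 alone, Algorithm 1 with tolerance $\alpha\in[0,1]$ and default floors satisfies, with probability at least $1-\delta$,*
$$\mathsf{Reg}(T)=O\Big(\sqrt{\min\{N_\alpha,\ \Lambda\log(2N_\alpha)\}\,T\iota}+N_\alpha D\log^2T+H\alpha T\Big).$$

**Remark.** If Assumption 2 holds only up to total variation $\epsilon$ per layer, Lemma 5 gives $N_{2H\epsilon}\le K$, at an extra cost of $O(H^2\epsilon T)$. If the greedy policies form a Lipschitz curve, so that $N_\alpha\le A/\alpha$, then tuning $\alpha$ gives $\tilde O(\sqrt{HC_{\rm cov}T}+\sqrt{AHDT})$. Coverability and class size then add rather than multiply.

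Some restriction on the greedy policies is necessary. A contextual bandit with one objective has a single optimal policy, yet it can force regret $\Omega(\sqrt{|\mathcal A|T\log|\mathcal F|/\log|\mathcal A|})$ [7].

### 3.3 Learning debiased routed ensembles

The algorithm has one *level* for each $\ell\ge1$ with $\varepsilon_\ell=2^{-\ell}\ge\max\{H\alpha,1/T\}$. Within a level we write $\varepsilon=\varepsilon_\ell$ and set
$$R=\iota/\varepsilon^2,\qquad\lambda=\iota/\varepsilon,\qquad n_0=\lceil102LD/\varepsilon\rceil,\qquad b=1/n_0 .$$
The inputs are the tolerance $\alpha$ and integer *floors* $m_\ell\ge n_0$. The defaults are $\alpha=0$ and $m_\ell=n_0$.

**Data.** Each level keeps its own ensemble $\sigma_1,\sigma_2,\dots$ of policies, initially empty, and its own data. The plays of each member are grouped into consecutive pairs. The first trajectory of a pair is its *holdout* trajectory and the second is its *design* trajectory. Only completed pairs are used.

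Let $n_j$ be the number of pairs of member $j$, and let $n=\sum_jn_j$. Write $X_h=(x_{h,i})_{i\le n}$ and $X_h'=(x'_{h,i})_{i\le n}$ for the design and holdout points at layer $h$. Let $\hat d_{h,j}$ be the empirical distribution of the design points of member $j$.

For the current preference $w$ and a candidate $f$, the design targets are $y_{h,i}=\langle w,\mathbf r_{h,i}\rangle+V^f_{h+1}(s_{h+1,i})$. The holdout targets $y'_{h,i}$ are defined in the same way. Put $\mathcal L_h^f(g)=\sum_i(g(x_{h,i})-y_{h,i})^2$.

**Weights.** The differences that the design data have not ruled out are
$$\mathcal E_h=\Big\{g\in\mathcal F_h-\mathcal F_h:\ \sum_ig(x_{h,i})^2\le16\beta_h\Big\}.$$
This set is symmetric and contains zero. For a list $Z=(z_1,\dots,z_n)$ of state-action pairs, define
$$W_{h,j}(Z)=\min_{\gamma\in[-b,b]^n}\Big\{\max_{g\in\mathcal E_h}\Big[\hat d_{h,j}(g)-\sum_i\gamma_ig(z_i)\Big]+\lambda\sum_i\gamma_i^2\Big\}.\tag{1}$$
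The first term controls bias and the second controls noise. Member $j$ is *resolved* if $n_j\ge m_\ell$ and either $n_j\ge R$ or $\sum_hW_{h,j}(X_h)\le3\varepsilon$.

**Estimates.** If $n_j\ge R$, let $\hat J_j$ be the mean scalarized return of the holdout trajectories of $j$. Otherwise, let $f$ be the first candidate routed to $j$, let $\gamma_h$ be the minimizer in (1) for $Z=X'_h$, and put
$$\hat J_j=V_1^f(s_1)+\sum_h\sum_{i\le n}\gamma_{h,i}\big(y'_{h,i}-f_h(x'_{h,i})\big).\tag{2}$$

**Algorithm 1 (episode $t$).** Set $w=w_t$ and take all of $\mathcal F$ as candidates. Go through the levels in order.

1. *Screening.* Keep the candidates $f$ with $\mathcal L_h^f(f_h)\le\min_{g\in\mathcal F_h}\mathcal L_h^f(g)+4\beta_h$ for all $h$.
2. *Routing.* Say that $f$ *matches* member $j$ if, for each $h$, at most $3\alpha n_j+2\beta_h$ design trajectories of $j$ have $a_h\ne\pi_{f,h}(s_h)$. If some $f$ matches no member, append $\pi_f$ to the ensemble, play it, and end the episode. Otherwise route each candidate to the first member it matches. Call a member *active* if it receives a candidate.
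3. *Exploring.* If some active member is unresolved, play one and end the episode. Give priority to members with $n_j<m_\ell$.
4. *Eliminating.* Compute $\hat J_j$ for the active members. Keep the candidates whose member is within $54\varepsilon$ of the largest estimate.

If the episode passes every level, play the greedy policy of a remaining candidate. If no candidate remains at some point, play any greedy policy. In these two cases the trajectory is discarded. Remaining choices follow a fixed order.

## 4 Related Work

The model, the coefficient $\Gamma$ and the question come from [1]. Tabular learning with changing preferences was studied by Wu, Braverman and Yang [8], and tabular multi-reward learning recently by Chen and Zhang [9]. Our screening step uses the confidence sets of Jin, Liu and Miryoosefi [3], and Lemma 10 adapts the per-state potential argument of Xie et al. [2]. Weaker coverage conditions are studied in [10, 11]. To our knowledge, the published model-free bounds under coverability all keep the size of the value class in the leading term.

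When the outcome distribution of each policy is known, regret can be bounded by the overlap of the policies. McMahan and Streeter [12] use the sum of pointwise maxima, and Eldowa et al. [13] use a $\chi^2$ capacity. Chen, Pacchiano and Paschalidis [14] evaluate many policies in a tabular MDP by estimating their occupancies. In our setting the occupancies are unknown and the state space is too large to estimate them. Li et al. [15] characterize online policy learning with no value class, where the cost can be superpolynomial even under polynomial coverage.

Estimator (2) has the doubly robust form used in off-policy evaluation [6, 16]. Choosing sample weights by minimax balance is due to work in causal inference, notably Kallus [17] and Hirshberg and Wager [5]. Keeping separate data at each accuracy level is Auer's device [4]. Our contribution is to make these tools work under adaptive exploration, with unknown policies and changing preferences, at an additive cost linear in $KD$.

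## 5 Conclusion

Under the basis condition of [1], the leading term of the regret is set by the overlap of the basis and does not depend on the size of the value class. It grows as $(K\Gamma)^{1/4}$ in the worst case, and at most as $\sqrt{1+\Gamma}$ under balanced preferences.

Several limitations remain. One regime has a gap of $H^{1/4}$. The additive term is linear in $K$, so the gain over [2] appears only once $T$ exceeds a polynomial in $K$. Preferences may not react to past trajectories. Like the algorithm analyzed in [1], ours searches over $\mathcal F$ and is not computationally efficient.

## Appendix A: Complete Proofs

### A.1 Proof of Theorem 1

Lemma 5 relates the basis to $N_\alpha$ and $\Lambda$. Lemmas 6–8 give the concentration events. Lemma 9 shows that resolved members are evaluated accurately, and Lemma 10 counts the episodes spent at each level.

**Notations.** For a policy $\sigma$ and a deterministic policy $\pi$, let $q_h(\sigma,\pi)=\Pr^\sigma[a_h\ne\pi_h(s_h)]$. Within a level, let
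$$M_h=\sum_jn_jd_h^{\sigma_j},\qquad \varphi(u)=\max_{|\gamma|\le b}(\gamma u-\lambda\gamma^2).$$
The function $\varphi$ is $b$-Lipschitz, and $\varphi(0)=0$. We write $\|g\|_X^2=\sum_ig(x_{h,i})^2$, define $\|g\|_{X'}^2$ likewise, and put $\|g\|_M^2=M_h(g^2)$. We use the convention $0/0=0$.

**Proof structure.** Condition on the preferences. To each level, member index and pair index, attach two independent seeds. They generate the holdout and design trajectories once the policy is chosen.

Let $\mathcal Z_\ell$ be generated by the seeds of the levels below $\ell$. An episode that reaches level $\ell$ changes no lower level. Hence $\mathcal Z_\ell$ determines which episodes reach level $\ell$, and with which candidates. Steps 1–3 never read holdout trajectories. This gives two facts.

- **(I1)** Given $\mathcal Z_\ell$ and the first $i-1$ completed pairs of level $\ell$, the member that completes pair $i$ is determined. That pair consists of two independent trajectories of this member.
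- **(I2)** Given $\mathcal Z_\ell$ and all design seeds of level $\ell$, the outcomes of Steps 1–3 at this level are determined in every episode. The holdout trajectories are independent, each with the law of its member.

**Lemma 5.** *Let $\pi$ be deterministic.*

1. *We have $\max_hq_h(\sigma,\pi)\le\operatorname{dist}(\sigma,\pi)\le\sum_hq_h(\sigma,\pi)$. The last sum also bounds $|\mathcal J(\sigma;w)-\mathcal J(\pi;w)|$.*
2. *If $\mathrm{TV}(d_h^\pi,\sum_k\nu(k)d_h^k)\le\epsilon$ for all $h$, then $\operatorname{dist}(\pi,\pi_k^\star)\le H\epsilon$ for some $k$.*
3. *For every $h$, $\sum_x\max_kd_h^k(x)\le1+\sqrt{K\Gamma}$.*

*Proof.* The event $a_h\ne\pi_h(s_h)$ has probability zero under $d_h^\pi$, which gives the first inequality in part 1. For the rest of part 1, couple the two trajectories until $\sigma$ first departs from $\pi$.

Applying the same event to the mixture gives $\sum_k\nu(k)\sum_hq_h(\pi_k^\star,\pi)\le H\epsilon$. Part 2 then follows from part 1.

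For part 3, which is a case of the bounds in [18], use $\max_kd_h^k\le\bar d_h+\big(\sum_k(d_h^k-\bar d_h)^2\big)^{1/2}$. By Cauchy–Schwarz, the second term sums over $x$ to at most $\big(\sum_k\chi^2(d_h^k\|\bar d_h)\big)^{1/2}$. ∎

The next inequality is a standard self-normalized bound; compare [19].

**Lemma 6.** *Let $(U_i)$ be bounded and adapted, and let $\mathbb E_i$ be the expectation given the past. For $\theta,u>0$, with probability at least $1-2e^{-u}$, for all $n$,*
$$\Big|\sum_{i\le n}(U_i-\mathbb E_iU_i)\Big|\le\frac\theta2\sum_{i\le n}(U_i^2+\mathbb E_iU_i^2)+\frac u\theta .$$
*If $U_i\in[0,1]$ and $\theta=1$, then on this event each of $\sum U_i$ and $\sum\mathbb E_iU_i$ is at most three times the other plus $2u$.*

*Proof.* For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Hence
$$\exp\Big(\theta\sum(U_i-\mathbb E_iU_i)-\frac{\theta^2}2\sum(U_i^2+\mathbb E_iU_i^2)\Big)$$
is a supermartingale. Apply Ville's inequality for $U$ and for $-U$. The last claim follows from $U_i^2\le U_i$. ∎

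**Lemma 7.** *With probability at least $1-\delta/2$, the following hold at every level and time, for all $w\in\{w_1,\dots,w_T\}$, all $h$, all members $j$ and all $f\in\mathcal F$.*

- *(a) With $g^*=\mathcal T_hf_{h+1}$, every $g\in\mathcal F_h$ has $\mathcal L_h^f(g)-\mathcal L_h^f(g^*)\ge\frac12\|g-g^*\|_X^2-4\beta_h$.*
- *(b) Let $c$ be the number of design trajectories of $j$ with $a_h\ne\pi_{f,h}(s_h)$. Each of $c$ and $n_jq_h(\sigma_j,\pi_f)$ is at most three times the other plus $2\beta_h$.*
- *(c) If $n_j\ge1$, every $g\in\operatorname{conv}\mathcal E_h$ has $|\hat d_{h,j}(g)-d_h^{\sigma_j}(g)|\le34\beta_h/n_j$.*
- *(d) For $Z\in\{X_h,X_h'\}$, every $g\in\operatorname{conv}\mathcal E_h$ has $\big|\sum_i\varphi(g(z_i))-M_h(\varphi\circ g)\big|\le102Lb\beta_h$.*

*Proof.* Fix the level, $w$ and $h$, and let $\mathcal G=\mathcal F_h-\mathcal F_h$. We use the filtration in (I1), and pad every sequence with zeros after the last pair.

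*Part (a).* The noise $\xi_i=y_{h,i}-g^*(x_{h,i})$ is conditionally centered and lies in an interval of length 2. By Hoeffding's lemma and Ville's inequality, with probability at least $1-e^{-\beta_h}$, at all times,
$$\sum_i\xi_i(g-g^*)(x_{h,i})\le\tfrac14\|g-g^*\|_X^2+2\beta_h .$$
Expanding the squares in $\mathcal L_h^f$ gives (a).

*Part (b).* Apply Lemma 6 to the indicator that pair $i$ belongs to $j$ and that its design trajectory disagrees with $\pi_f$ at layer $h$.

*Part (c).* Apply Lemma 6 to $g(x_{h,i})^2$ and to $g(x'_{h,i})^2$, for each $g\in\mathcal G$. Every $g\in\mathcal E_h$ then satisfies
$$\|g\|_X^2\le16\beta_h,\qquad\|g\|_M^2\le50\beta_h,\qquad\|g\|_{X'}^2\le152\beta_h.\tag{3}$$
Next apply Lemma 6 with $\theta=1$ to $g(x_{h,i})$ times the indicator that pair $i$ belongs to $j$. For $g\in\mathcal E_h$, the deviation is at most $\frac12(16+50)\beta_h+\beta_h=34\beta_h$. The bound extends to the convex hull by linearity.

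*Part (d).* We chain Maurey's sampling argument [20]. Put
$$\Delta(g)=\sum_i\varphi(g(z_i))-M_h(\varphi\circ g),\qquad\|g\|^2=\sum_ig(z_i)^2+\|g\|_M^2,\qquad S=L-2 .$$
For $0\le s\le S$ and a tuple in $\mathcal G^{2^s}$, let $\bar g_s$ be its average. Let $\bar g_{s-1}$ be the average of its first half, with $\bar g_{-1}=0$.

Apply Lemma 6 with $U_i=\varphi(\bar g_s(z_i))-\varphi(\bar g_{s-1}(z_i))$, $\theta=2^s/b$ and $u=2^s\beta_h$. A union bound over tuples costs $2(|\mathcal G|e^{-\beta_h})^{2^s}\le2|\mathcal G|e^{-\beta_h}$. Outside this event, all tuples satisfy
$$|\Delta(\bar g_s)-\Delta(\bar g_{s-1})|\le2^{s-1}b\,\|\bar g_s-\bar g_{s-1}\|^2+b\beta_h.\tag{4}$$

Now fix the data and $g\in\operatorname{conv}\mathcal E_h$. Draw $2^S$ independent elements of $\mathcal E_h$ with mean $g$, and let $\bar g_s$ average the first $2^s$ of them. By (3), each draw has squared norm at most $v=202\beta_h$. Therefore
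$$\mathbb E\|\bar g_s-\bar g_{s-1}\|^2\le2^{-s}v,\qquad\mathbb E\|g-\bar g_S\|^2\le2^{-S}v .$$
By (4), each of the $S+1$ links has expected size at most $102b\beta_h$. The measure defining $\|\cdot\|$ has mass $2n\le T\le2^S$, so Cauchy–Schwarz gives $\mathbb E|\Delta(g)-\Delta(\bar g_S)|\le b\sqrt v\le15b\beta_h$. Summing these bounds proves (d).

*Union bound.* There are at most $T$ members, and $S+1\le T$. The failure probabilities above therefore total at most $11T|\mathcal F_h|^2|\mathcal F_{h+1}|e^{-\beta_h}$. Sum over at most $T$ levels, $T$ preferences and $H$ layers. ∎

**Lemma 8.** *With probability at least $1-\delta/2$, every estimate computed in Step 4 satisfies the following. If $n_j\ge R$, then $|\hat J_j-\mathcal J(\sigma_j;w)|\le\varepsilon$. Otherwise, with $\xi_{h,i}=y'_{h,i}-(\mathcal T_hf_{h+1})(x'_{h,i})$,*
$$\Big|\sum_{h,i}\gamma_{h,i}\xi_{h,i}\Big|\le\lambda\sum_{h,i}\gamma_{h,i}^2+\frac\varepsilon2 .$$

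*Proof.* Fix a level, an episode and a member, and condition as in (I2). The first case is Hoeffding's inequality.

In the second case, $f$, $\mathcal E_h$ and $\hat d_{h,j}$ are fixed. Reveal the holdout trajectories one layer at a time. Once all of them are revealed up to $X'_h$, the vector $\gamma_h$ is determined. By the Markov property, the variables $(\xi_{h,i})_i$ are then independent and centered, and each lies in an interval of length 2. Hence, for every real $\theta$,
$$\mathbb E\exp\Big(\theta\sum_{h,i}\gamma_{h,i}\xi_{h,i}-\frac{\theta^2}2\sum_{h,i}\gamma_{h,i}^2\Big)\le1 .$$
Take $\theta=\pm2\lambda$, apply Markov's inequality, and use $\iota/(2\lambda)=\varepsilon/2$.

In both cases the failure probability is at most $2e^{-\iota}$. There are at most $T^3$ choices of level, episode and member. ∎

For the rest of this subsection, we work on the events of Lemmas 7 and 8.

**Lemma 9.** *At every level, the following hold.*

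1. *The members are at pairwise distance greater than $\alpha$. If $f$ matches $j$ and $n_j\ge1$, then $\sum_hq_h(\sigma_j,\pi_f)\le9H\alpha+8D/n_j$.*
2. *If $n_j\ge m_\ell$ and $j$ is unresolved, then $\sum_h\sum_xd_h^{\sigma_j}(x)^2/M_h(x)>1/R$.*
3. *Every estimate in Step 4 satisfies $|\hat J_j-\mathcal J(\sigma_j;w)|\le17\varepsilon$.*
4. *A candidate equal to $Q_w^\star$ is never removed. The greedy policy of every candidate that leaves the level is $108\varepsilon$-optimal for $w$.*

*Proof.* *Part 1.* If $f$ does not match $j$, then Lemma 7(b) gives $q_h(\sigma_j,\pi_f)>\alpha$ for some $h$. So a new member is at distance greater than $\alpha$ from all earlier ones. If $f$ matches $j$, then Lemma 7(b) gives $n_jq_h\le9\alpha n_j+8\beta_h$ for every $h$. In particular,
$$\sum_hq_h(\sigma_j,\pi_f)\le10\varepsilon\qquad\text{whenever $f$ matches $j$ and }n_j\ge n_0.\tag{5}$$

*Part 2.* By the minimax theorem,
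$$W_{h,j}(Z)=\max_{g\in\operatorname{conv}\mathcal E_h}\Big[\hat d_{h,j}(g)-\sum_i\varphi(g(z_i))\Big].$$
Let $W^\circ_{h,j}$ be the same maximum with the sum replaced by $M_h(\varphi\circ g)$. Lemma 7(d) and the choice of $b$ give
$$\sum_h|W_{h,j}(X_h)-W^\circ_{h,j}|\le\varepsilon,\qquad\sum_h|W_{h,j}(X'_h)-W^\circ_{h,j}|\le\varepsilon.\tag{6}$$

Write $d=d_h^{\sigma_j}$. Since $n_j\ge n_0$, the ratio $d(x)/M_h(x)$ is at most $b$. Using it as $\gamma$ in the definition of $\varphi$ gives
$$d(x)g(x)-M_h(x)\varphi(g(x))\le\lambda\,d(x)^2/M_h(x).$$
Together with Lemma 7(c) and $34D/n_0\le\varepsilon$, this yields
$$\sum_hW^\circ_{h,j}\le\varepsilon+\lambda\sum_{h,x}\frac{d_h^{\sigma_j}(x)^2}{M_h(x)} .$$
If $j$ is unresolved, the left side exceeds $2\varepsilon$ by (6). Since $\varepsilon/\lambda=1/R$, part 2 follows.

*Part 3.* Lemma 8 handles the case $n_j\ge R$. Otherwise, let $f$ be the candidate used in (2), and let $e_h=\mathcal T_hf_{h+1}-f_h$. Since $f$ passed the screening, Lemma 7(a) gives $\|e_h\|_X^2\le16\beta_h$. By completeness, $e_h\in\mathcal E_h$.

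Telescoping along $\sigma_j$ gives
$$\mathcal J(\sigma_j;w)=V_1^f(s_1)+\sum_hd_h^{\sigma_j}(e_h)-\sum_hd_h^{\sigma_j}(V_h^f-f_h).$$
The function $V_h^f-f_h$ lies in $[0,1]$ and vanishes on greedy actions. By (5), the last sum lies in $[0,10\varepsilon]$. By Lemma 7(c), replacing $d_h^{\sigma_j}$ with $\hat d_{h,j}$ in the first sum changes it by at most $\varepsilon$.

Since $y'_{h,i}-f_h(x'_{h,i})=e_h(x'_{h,i})+\xi_{h,i}$, Lemma 8 and the symmetry of $\mathcal E_h$ give
$$\begin{aligned}
\Big|\hat J_j-V_1^f(s_1)-\sum_h\hat d_{h,j}(e_h)\Big|
&\le\sum_h\Big(\Big|\hat d_{h,j}(e_h)-\sum_i\gamma_{h,i}e_h(x'_{h,i})\Big|+\lambda\sum_i\gamma_{h,i}^2\Big)+\frac\varepsilon2\\
&\le\sum_hW_{h,j}(X_h')+\frac\varepsilon2 .
\end{aligned}$$
Member $j$ is resolved, so (6) bounds the last sum by $5\varepsilon$. The total error is at most $16.5\varepsilon$.

*Part 4.* The function $Q_w^\star$ passes the screening by Lemma 7(a). By part 3, (5) and Lemma 5, each candidate $f$ routed to $j$ in Step 4 has $|\hat J_j-\mathcal J(\pi_f;w)|\le27\varepsilon$. So the estimate for $Q_w^\star$ is within $54\varepsilon$ of the largest one, and $Q^\star_w$ survives. Any survivor is within $27\varepsilon+54\varepsilon+27\varepsilon$ of the optimal value. ∎

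Let $T_\ell$ be the number of episodes that end at level $\ell$, and write $N=N_\alpha$. By Lemma 9(1), each level has at most $N$ members.

Candidates entering level $\ell$ are $216\varepsilon_\ell$-optimal. So an episode that plays member $j$ there has regret at most $216\varepsilon_\ell+9H\alpha+\min\{1,8D/n_j\}$. Each member is played at most twice for each value of $n_j$, and there are at most $L$ levels. An episode that passes all levels has regret $O(H\alpha+1/T)$. Hence, for any floors,
$$\mathsf{Reg}(T)\le216\sum_\ell\varepsilon_\ell T_\ell+O(NDL^2+H\alpha T).\tag{7}$$

**Lemma 10.** *With default floors, $T_\ell\le5Nn_0+20\Theta R$, where $\Theta=\min\{N,\Lambda\log(2N)\}$.*

*Proof.* A member completes a pair only while it is unresolved. If $R\le n_0$, there are at most $Nn_0$ pairs. Assume now that $R>n_0$. Then each member has at most $\lceil R\rceil\le2R$ pairs, so there are at most $2NR$ in all.

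For a second bound, let $n_1=\max\{n_0,R/N\}$. At most $N(n_1+1)\le2Nn_0+R$ pairs are completed while $n_j<n_1$. Consider any other pair. Let $d=d_h^{\sigma_j}(x)$, let $M=M_h(x)$ just before its completion, and let $d^*=\max_td_h^{\pi^{(t)}}(x)$. Since $d\le d^*$ and $n_1d\le M$,
$$\frac{d^2}{M}\le\frac{2d^*d}{M+n_1d^*}\le4d^*\log\frac{M+d+n_1d^*}{M+n_1d^*}.$$
The second step uses $u\le2\log(1+u)$ on $[0,1]$.

The final value of $M$ is at most $2NRd^*\le2N^2n_1d^*$. The logarithms therefore sum over pairs to at most $\log(1+2N^2)\le2\log(2N)$. Summing over $h$ and $x$ and using Lemma 9(2), there are at most $8\Lambda R\log(2N)$ such pairs.

In all cases there are at most $2Nn_0+10\Theta R$ pairs. Finally, $T_\ell$ is at most twice the number of pairs plus $N$. ∎

*Proof of Proposition 4.* Let $\zeta=\sqrt{\Theta\iota/T}$. The levels with $\varepsilon_\ell\le\zeta$ contribute at most $\zeta T$ to $\sum_\ell\varepsilon_\ell T_\ell$. By Lemma 10, the others contribute at most
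$$\sum_{\ell:\,\varepsilon_\ell>\zeta}\Big(O(NLD)+\frac{20\Theta\iota}{\varepsilon_\ell}\Big)=O\Big(NDL^2+\frac{\Theta\iota}{\zeta}\Big).$$
Substitute both bounds into (7). ∎

*Proof of Theorem 1.* Every deployed policy is deterministic. By Assumption 2 and Lemma 5(2) with $\epsilon=0$, each one has the occupancies of a basis policy. Thus $N_0\le K$. Lemma 5(3) and the definition of coverability give $\Lambda\le HC_\star$. Apply Proposition 4 with $\alpha=0$. ∎

### A.2 Proof of Theorem 2

Take $\alpha=0$ and
$$m_\ell=\big\lceil\max\{n_0,\ 9D/\eta,\ H(1+\Gamma)R/K\}\big\rceil .$$
Lemmas 7 and 8 hold conditionally on the preferences, so they apply here. Call an episode *faulty* if one of their inequalities fails for the current data and the current preference. The past and $w_t$ determine whether episode $t$ is faulty. With probability at least $1-\delta$, no episode is faulty.

Until the first fault, the members of a level have the occupancies of distinct basis policies. Let $c_k$ count the plays at level $\ell$ of the member corresponding to $\pi_k^\star$, with $c_k=0$ if there is no such member. Define
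$$\Phi=\sum_k(2m_\ell-c_k)_+ .$$

*A level with $\Phi=0$ ends no further episode.* All $K$ occupancies are present, so no member can be appended. Moreover $M_h\ge m_\ell K\bar d_h$, so every member satisfies
$$\sum_{h,x}\frac{d_h^{\sigma_j}(x)^2}{M_h(x)}\le\frac{H(1+\Gamma)}{m_\ell K}\le\frac1R .$$
By Lemma 9(2), every member is resolved.

*The deficit $\Phi$ decays geometrically.* Consider a nonfaulty episode that reaches level $\ell$. Suppose its optimal greedy policy has the occupancies of $\pi_k^\star$, where $c_k<2m_\ell$.

If Step 2 appends a member, then $\Phi$ drops by one. Otherwise $Q^\star_{w_t}$ is routed to some member $j$, and there are two cases.

- If $j$ corresponds to $\pi_k^\star$, then $n_j<m_\ell$.
- If not, Lemmas 5(1) and 9(1) give $n_j\le8D/\eta<m_\ell$.

In both cases Step 3 plays a member below its floor, and $\Phi$ drops by one. At least $\Phi/(2m_\ell)$ indices $k$ have $c_k<2m_\ell$. So the preference $w_t$ selects one of them with conditional probability at least $\kappa\Phi/(2m_\ell K)$.

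*Deadlines.* Put $\tau_0=0$ and $\tau_\ell=\tau_{\ell-1}+\lceil2Km_\ell\iota/\kappa\rceil$. Let $\tilde\Phi$ equal $\Phi$, except that it is set to zero from the first fault on, or if some level $\ell'<\ell$ has positive deficit at time $\tau_{\ell'}$.

After time $\tau_{\ell-1}$ and while $\tilde\Phi>0$, every nonfaulty episode reaches level $\ell$. So each episode multiplies $\mathbb E\tilde\Phi$ by at most $1-\kappa/(2m_\ell K)$. If $\tau_\ell\le T$, then at time $\tau_\ell$,
$$\mathbb E\tilde\Phi\le2Km_\ell e^{-\iota}\le Te^{-\iota}.$$
Since $\tilde\Phi$ is an integer, Markov's inequality and a union bound over levels show that, with probability at least $1-2\delta$, there is no fault and $T_\ell\le\tau_\ell$ for every $\ell$.

Summing the geometric series in $\tau_\ell$ gives
$$T_\ell=O\Big(\frac\iota\kappa\Big(\frac{KLD}{\varepsilon_\ell}+\frac{\ell KD}{\eta}+\frac{H(1+\Gamma)\iota}{\varepsilon_\ell^2}\Big)\Big).$$
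Split the levels at $\zeta=\iota\sqrt{H(1+\Gamma)/(\kappa T)}$, as in the proof of Proposition 4. Use $\sum_\ell\ell\varepsilon_\ell\le2$ and substitute into (7). ∎

### A.3 Proof of the regret lower bound

**Hard MOMDP instances.** The preference is the same in every episode, so we describe only the scalarized reward. Put
$$n=\lfloor K/2\rfloor,\qquad H_0=\lceil H/2\rceil-1\ge H/4,\qquad p=\min\Big\{\frac12,\ \frac{H_0C_0}{2n},\ \frac12\sqrt{\frac{H_0\Gamma_0}{n}}\Big\}.$$
Then $pn\ge1$, and so $pT\ge12n$. Let $u=\lfloor pT/2\rfloor$ and $\Delta=\frac18\sqrt{n/u}\le\frac18$. The instances are indexed by $\theta\in[n]$.

The initial state has two actions.

- Under *safe*, the process moves to an absorbing state *win* with probability $1-p$. Otherwise it draws a layer uniformly from $\{2,\dots,H_0+1\}$, waits in states that record this layer, and reaches a *decision state* at that layer.
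- Under *tour*, the same happens with $p$ replaced by 1.

The decision state has $n$ arms. Arm $a$ leads to *win* with probability $\frac12+\Delta\mathbf 1\{a=\theta\}$, and otherwise to an absorbing state *lose*. All other states have one action. The state *win* pays $1/H$ in each of the last $\lfloor H/2\rfloor$ layers, for a total of at least $1/3$. There are no other rewards.

Let $\mathcal F$ consist of the $n$ optimal $Q$-functions. The function $V^\star$ does not depend on $\theta$. So in instance $\theta$, the backup of any element of $\mathcal F$ is the true $Q^\star$, and Assumption 1 holds. The greedy policies are $\pi_1,\dots,\pi_n$, where $\pi_a$ plays *safe* and then pulls arm $a$.

**The basis.** Take $\pi_1,\dots,\pi_n$ together with $K-n$ copies of the policy that plays *tour* and pulls a uniform arm. The bounds below are strict, so the copies can be made distinct by slightly perturbing their arm probabilities.

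Let $d^{\rm tour}$ be the occupancy of a copy, and let $d^{\rm avg}$ be the average occupancy of $\pi_1,\dots,\pi_n$. At each layer,
$$\bar d\ge\tfrac12d^{\rm tour},\qquad\bar d\ge\tfrac25d^{\rm avg}.$$
The first inequality gives $\chi^2(d^{\rm tour}\|\bar d)\le1$.

Away from the decision state, $d^{\pi_a}\le\frac32d^{\rm avg}$, because $\Delta\le\frac18$. At a decision layer, $\pi_a$ puts mass $p/H_0$ on arm $a$, while $\bar d$ puts at least $1/(2H_0n)$ there. Therefore
$$1+\chi^2(d^{\pi_a}\|\bar d)\le\frac{15}4+\frac{2p^2n}{H_0}\le\frac{15}4+\frac{\Gamma_0}2 ,$$
which gives $\Gamma<\Gamma_0$.

At each layer, the pointwise maximum of the basis occupancies has mass at most $1+\frac32+pn/H_0\le C_0$. Normalizing this maximum shows that the coverability is at most $C_0$.

**Reduction to a bandit.** Each pull of an arm other than $\theta$ adds at least $\Delta/3$ to the expected regret. Extend the learner arbitrarily beyond episode $T$, and let $N_a$ count the pulls of arm $a$ among its first $u$ pulls. Only the outcomes of pulls depend on $\theta$.

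We follow the argument of [21]. Let $\mathbb E_0$ refer to the instance in which every arm has mean $\frac12$. Since $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$, the chain rule and Pinsker's inequality give
$$\mathbb E_\theta N_\theta\le\mathbb E_0N_\theta+u\sqrt{2\Delta^2\,\mathbb E_0N_\theta}.$$
Averaging over $\theta$ bounds the right side by $u/n+u\Delta\sqrt{2u/n}\le3u/4$. So for some $\theta$, the first $u$ pulls contain at least $u/4$ wrong pulls in expectation.

Every episode contains a pull with conditional probability at least $p$. By the Chernoff bound, the first $T$ episodes contain fewer than $u$ pulls with probability at most $e^{-pT/8}\le\frac18$. They therefore contain at least $u/8$ wrong pulls in expectation, and
$$\mathbb E[\mathsf{Reg}(T)]\ge\frac{\Delta u}{24}=\frac{\sqrt{nu}}{192}\ge\frac{\sqrt{pnT}}{384}.$$
Finally, $pn=\frac12\min\{n,\,H_0C_0,\,\sqrt{H_0n\Gamma_0}\}$, with $n\ge K/3$ and $H_0\ge H/4$. This proves Theorem 3. ∎
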